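# An Exact Cone Condition for Strong Solutions of Continuous Monotone Vector Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $C$ be a closed convex pointed cone in a Banach space $Y$. We prove that all norm continuous $C$-monotone vector variational inequalities on weakly compact convex sets have strong (Pareto) solutions if and only if $C$ contains no uncountable weakly null set. Equivalently, for each weakly compact subset of $C$, some positive functional is strictly positive at its nonzero points. The existence part extends to monotone set-valued equilibrium problems under convexity and semicontinuity assumptions. When the condition fails, there is an affine counterexample on the unit ball of a reflexive space. For monotone maps that are only hemicontinuous, we obtain strong solutions on weakly compact convex sets for every cone, provided that the values of the map are operators with separable range. It follows that the Browder–Minty theorem holds for strong solutions in a reflexive $Y$ exactly when $C$ has a strictly positive functional, and in $\mathcal C(\Omega)$ with its usual order exactly when $\Omega$ satisfies the countable chain condition.

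**MSC:** 90C33; 47H05; 46B40; 46B26

**Keywords:** strong vector variational inequality; set-valued equilibrium problem; monotone operator; strictly positive functional; weakly compact set

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, $K\subset X$ a nonempty closed convex set and $C\subset Y$ a closed convex pointed cone. Given $T:K\to L(X,Y)$, the *strong vector variational inequality* asks for $x_0\in K$ such that

$$T(x_0)(y-x_0)\notin -C\setminus\{0\},\quad \forall y\in K. \tag{1.1}$$

If $C$ has interior points, replacing $C\setminus\{0\}$ by $\operatorname{int}C$ gives the *weak* problem. The two problems correspond to Pareto optimality and to weak Pareto optimality.

Vector variational inequalities go back to Giannessi [14]. Chen and Yang [7] extended the Browder–Minty theorem [4] to the weak problem: it is solvable when $T$ is $C$-monotone and hemicontinuous, $X$ is reflexive and $K$ is bounded. Chen and Hou [6] raised the existence of strong solutions as an open problem. The difficulty is that, for fixed $y$, the points $x_0$ satisfying (1.1) need not form a closed set.

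Two kinds of partial answers are relevant here. Fang and Huang [12] assumed either that these sets are closed or that $T$ is strongly pseudomonotone with respect to $C$. Their approach was developed in [5, 18, 20]. Ram and Lal [23], whose paper is our starting point, considered it for set-valued bifunctions and for the self-segment-dense sets of László and Viorel [21]. However, monotonicity does not imply strong pseudomonotonicity. The constant map $T(x)=\mathrm{Id}$ has the latter property only if $K$ is totally ordered by $C$.

The second approach is scalarization; see Gong [15] and Bigi, Capătă and Kassay [2]. If some $\lambda\in Y^*$ is strictly positive on $C\setminus\{0\}$, then every solution of the scalar inequality for $\lambda\circ T$ solves (1.1). Such a functional exists when $Y$ is separable [19], but it may fail to exist even in a Hilbert space. Neither approach decides whether monotone problems are always strongly solvable, or what is needed for this.

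We show that they are not, and we identify the exact obstruction. Call an infinite set of nonzero vectors *weakly null* if every sequence of distinct elements of it converges weakly to $0$. Our main result, Theorem 4.3, contains the following statement.

> *Problem (1.1) is solvable for every Banach space $X$, every nonempty weakly compact convex $K\subset X$ and every norm continuous $C$-monotone $T$ if and only if $C$ contains no uncountable weakly null set.*

Neither an interior point nor a base of $C$ is assumed. To prove existence, we find a functional that is strictly positive on the possible improvements at a solution of its own scalar problem. It comes from a Baire category argument on a specially constructed compact subset of the dual cone. To prove the converse, we turn any uncountable weakly null subset of $C$ into an affine problem without strong solutions.

For hemicontinuous $T$ we prove that the same criterion is exact when $Y$ is reflexive or is $\mathcal C(\Omega)$ with its usual order. We also prove that no condition on $C$ is needed when $X$ is separable. We do not decide whether the criterion suffices for hemicontinuous maps in every Banach space $Y$.

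Section 2 contains the definitions, the cone condition and a first counterexample. The existence theorems are proved in Section 3, and the converse and the characterizations in Section 4.

## 2. Preliminaries

In what follows, $X$, $Y$, $K$ and $C$ are as in the Introduction, and $\operatorname{int}C$ may be empty. We write $a\le b$ for $b-a\in C$. Topological terms refer to norm topologies unless stated otherwise, and $K_w$, $Y_w$ denote $K$, $Y$ with their weak topologies. The closed unit ball of a space $E$ is $B_E$, and $2^E$ is the family of nonempty subsets of $E$. Put

$$C^*=\{\lambda\in Y^*:\lambda\ge0\text{ on }C\},\qquad C_1^*=C^*\cap B_{Y^*},$$

$$C^\#=\{\lambda\in Y^*:\lambda>0\text{ on }C\setminus\{0\}\}.$$

With the norm distance, $C^*$ is a complete metric space.

For $F:K\times K\to 2^Y$, the set-valued strong vector equilibrium problem of [23] asks for $x_0\in K$ such that

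$$F(x_0,y)\nsubseteq -C\setminus\{0\},\quad\forall y\in K. \tag{2.1}$$

Problem (1.1) is the case $F(x,y)=\{T(x)(y-x)\}$.

**Definition 2.1.**

(i) $F$ is *$C$-monotone* if $F(x,y)+F(y,x)\subseteq -C$ for all $x,y\in K$.

(ii) $H:K\to2^Y$ is *$C$-convex* if $H(ty+(1-t)z)\subseteq tH(y)+(1-t)H(z)-C$ for all $y,z\in K$ and $t\in[0,1]$.

(iii) $H$ is *weakly $C$-lower semicontinuous* if, whenever $H(y)$ meets a weakly open set $V$, the set $H(y')$ meets $V+C$ for all $y'$ in a norm neighborhood of $y$ in $K$.

(iv) A single-valued or set-valued map $T$ from $K$ to $L(X,Y)$ is *$C$-monotone* if $(A-B)(x-y)\in C$ for all $x,y\in K$, $A\in T(x)$ and $B\in T(y)$.

(v) $T:K\to L(X,Y)$ is *hemicontinuous* if, for all $x,y\in K$, we have $T(x+t(y-x))(y-x)\to T(x)(y-x)$ weakly as $t\downarrow0$.

**Definition 2.2.** A set-valued map between Hausdorff spaces is *usco* if it is upper semicontinuous and has nonempty compact values.

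We use the following standard facts. An usco map has closed graph and sends compact sets to compact sets. A composition of usco maps is usco. A map with nonempty values and closed graph is usco if its graph is contained in that of an usco map, in particular if it takes its values in a compact space.

The next two lemmas are known, and we recall their short proofs.

**Lemma 2.3.** (see [3, 4]) *Let $K$ be weakly compact. Let $f:K\times K\to\mathbb R$ be convex and lower semicontinuous in its second variable, and suppose that for all $x,y\in K$,*

$$f(x,x)=0,\qquad f(x,y)+f(y,x)\le0,\qquad \limsup_{t\downarrow0}f(x+t(y-x),y)\le f(x,y).$$

*Then there is $x\in K$ with $f(y,x)\le0$ for all $y\in K$. Every such $x$ satisfies $f(x,y)\ge0$ for all $y\in K$.*

*Proof.* The sets $\{x\in K:f(y,x)\le0\}$ are closed and convex, hence weakly compact. For a convex combination $z=\sum t_iy_i$,

$$\sum t_if(y_i,z)\le-\sum t_if(z,y_i)\le -f(z,z)=0.$$

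So these sets form a KKM family, and by Fan's lemma [11] they have a common point. Let $x$ be any common point and $x_t=x+t(y-x)$. Then $0=f(x_t,x_t)\le tf(x_t,y)+(1-t)f(x_t,x)\le tf(x_t,y)$. Divide by $t$ and let $t\downarrow0$. ■

**Lemma 2.4.** (see [8, 16]) *Let $M$ be a complete metric space and let $K$ be weakly compact. Suppose that $S:M\to2^K$ has closed graph in $M\times K_w$. Then there are a dense $G_\delta$ set $G\subset M$ and a norm continuous map $\sigma:G\to K$ with $\sigma(\lambda)\in S(\lambda)$ for all $\lambda\in G$.*

*Proof.* By Zorn's lemma, $S$ contains a minimal map $S_0$ with nonempty values and closed graph. Let $U\subset M$ be nonempty and open, and let $k\ge1$. By Namioka's theorem [22], weakly compact sets are fragmented by the norm. Thus there is a weakly open $V$ such that $S_0(U)\cap V$ is nonempty and has diameter less than $1/k$.

Removing $U\times V$ from the graph of $S_0$ leaves a strictly smaller closed set. By minimality, $S_0(\lambda)\subset V$ for some $\lambda\in U$. By upper semicontinuity, this inclusion holds on a nonempty open subset of $U$. Hence the union $G_k$ of all open sets $U'$ with $\operatorname{diam}S_0(U')<1/k$ is dense. On $G=\bigcap_kG_k$ the map $S_0$ is single-valued and norm continuous. ■

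### Weakly Null Sets and Condition (P)

**Definition 2.5.** A functional $\mu\in C^*$ *detects* a set $W\subset Y$ if $\mu(c)>0$ for every nonzero $c\in W\cap C$. The cone $C$ satisfies *condition* (P) if every weakly compact subset of $Y$ is detected by some $\mu\in C^*$.

Since $C$ is weakly closed, it is enough to test (P) on weakly compact subsets of $C$. By the Hahn–Banach theorem,

$$q(w):=\operatorname{dist}(w,-C)=\max_{\mu\in C_1^*}\mu(w),\quad w\in Y. \tag{2.2}$$

As $C$ is closed and pointed, $q>0$ on $C\setminus\{0\}$. We say that a nonempty set $N\subset C_1^*$ *norms* a subspace $E\subset Y$ if $q(w)=\sup_{\nu\in N}\nu(w)$ for all $w\in E$. For a countable set $N=\{\nu_1,\nu_2,\dots\}\subset C_1^*$, we put $\lambda_N=\sum_k2^{-k}\nu_k$.

**Lemma 2.6.** *A set that norms $E$ also norms $\overline E$. Every separable subspace $E$ is normed by a countable set $N$, and then $\lambda_N$ detects $E$.*

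*Proof.* Both $q$ and $\sup_{\nu\in N}\nu$ are $1$-Lipschitz, which gives the first assertion. For the second, choose a maximizer in (2.2) for each point of a countable dense subset of $E$. If $c\in E\cap C$ and $\lambda_N(c)=0$, then every $\nu\in N$ vanishes at $c$. Hence $q(c)=0$ and $c=0$. ■

If a set is weakly null, then each weak neighborhood of $0$ contains all but finitely many of its elements. Its union with $\{0\}$ is therefore weakly compact. Moreover, a compact operator sends weakly null sequences to norm null sequences. Consequently, *every compact operator, and in particular every continuous linear functional, vanishes at all but countably many elements of a weakly null set.*

**Lemma 2.7.** *The cone $C$ satisfies* (P) *if and only if it contains no uncountable weakly null set.*

*Proof.* By the preceding remarks, an uncountable weakly null subset of $C$, together with $0$, is a weakly compact set that no functional detects.

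Conversely, suppose that no functional in $C^*$ detects the weakly compact set $W$. We choose points $c_\alpha$ and countable sets $N_\alpha\subset C_1^*$, for $\alpha<\omega_1$, by recursion. Let $E_\alpha=\operatorname{span}\{c_\beta:\beta<\alpha\}$, and take a countable $N_\alpha\supset\bigcup_{\beta<\alpha}N_\beta$ that norms $E_\alpha$. Since $\lambda_{N_\alpha}$ does not detect $W$, there is a nonzero $c_\alpha\in W\cap C$ at which all members of $N_\alpha$ vanish. By Lemma 2.6, $c_\alpha\notin E_\alpha$, so the points $c_\alpha$ are distinct.

Let $\alpha_1<\alpha_2<\cdots$, and let $c$ be a weak cluster point of $(c_{\alpha_n})$. Then $c$ belongs to $C$ and to the closed subspace $\overline{\bigcup_nE_{\alpha_n}}$. The set $\bigcup_nN_{\alpha_n}$ norms this subspace, and all its members vanish at $c$. Thus $q(c)=0$, so $c=0$. As $W$ is weakly compact, $c_{\alpha_n}\to0$ weakly. Every sequence of distinct ordinals has an increasing subsequence, so $\{c_\alpha:\alpha<\omega_1\}$ is weakly null. ■

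**Example 2.8.** Condition (P) holds if $C^\#\ne\emptyset$. By Lemma 2.6, it holds for every cone if all weakly compact subsets of $Y$ are separable. It fails for the positive cone of $\ell^p(\Gamma)$ when $\Gamma$ is uncountable and $1<p\le\infty$, since the unit vectors $e_\gamma$ form a weakly null set.

**Example 2.9.** Let $\Gamma$ be uncountable, $X=\ell^2(\Gamma)$, $K=2B_X$, $Y=\ell^\infty(\Gamma)$ and $C=\ell^\infty_+(\Gamma)$. Define

$$T(x)v=\big(\langle x-e_\gamma,v\rangle\big)_{\gamma\in\Gamma}.$$

This map is affine and continuous. It satisfies $(T(x)-T(y))(x-y)=\|x-y\|^2\mathbf 1$, where $\mathbf 1\in\operatorname{int}C$.

If $\|x\|=2$, then $T(x)(0-x)\le-2\cdot\mathbf 1$. If $\|x\|<2$, choose $\beta$ with $x_\beta=0$ and $\varepsilon>0$ with $y=x+\varepsilon e_\beta\in K$. Then $T(x)(y-x)=-\varepsilon e_\beta$. Hence (1.1) has no solution, and the theorem of Chen and Yang does not carry over to strong solutions.

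## 3. Existence Results for Monotone Strong Vector Equilibrium Problems

We first prove existence under (P), on weakly compact sets and then on unbounded ones. The main step is the following lemma, in which the set to be detected depends on the functional that has to detect it.

**Lemma 3.1.** *Let $C$ satisfy* (P), *let $G$ be a dense $G_\delta$ subset of $C^*$, and let $\Phi$ be an usco map from $G$ to $Y_w$. Then the set*

$$\{\lambda\in G:\lambda\text{ detects }\Phi(\lambda)\}$$

*is dense in $C^*$.*

*Proof.* For $\lambda\in G$, consider the weakly compact set

$$I(\lambda)=\{0\}\cup\{c\in\Phi(\lambda)\cap C:\lambda(c)=0\}.$$

We have to show that $I(\lambda)=\{0\}$ for a dense set of $\lambda$. The map $I$ has the following property.

$(*)$ *If $\lambda_n\to\lambda$ in $G$ and $c_n\in I(\lambda_n)$, then $(c_n)$ is bounded and has a subsequence converging weakly to a point of $I(\lambda)$.*

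Indeed, all $c_n$ lie in the weakly compact set $\{0\}\cup\Phi(\{\lambda,\lambda_1,\lambda_2,\dots\})$. By the Eberlein–Šmulian theorem, a subsequence converges weakly to some $c\in C$. Since $\Phi$ has closed graph, $c\in\{0\}\cup\Phi(\lambda)$. Finally, $|\lambda(c_n)|\le\|\lambda-\lambda_n\|\,\|c_n\|\to0$, so $\lambda(c)=0$.

For $\nu\in C^*$, put

$$h_\nu(\lambda)=\max\{\nu(c):c\in I(\lambda)\}\ge0.$$

By $(*)$, each $h_\nu$ is upper semicontinuous on $G$.

**Claim 1:** *Every $\lambda\in G$ is the limit of a sequence $(\lambda_n)$ in $G$ such that $h_\nu(\lambda_n)\to0$ for all $\nu\in C^*$.*

By (P), some $\mu\in C^*$ detects $\Phi(\lambda)$. Since $G$ is dense, we can choose $\lambda_n\in G$ with

$$\|\lambda+n^{-1}\mu-\lambda_n\|\le n^{-2}.$$

Take any $c_n\in I(\lambda_n)$. As $\lambda(c_n)\ge0$ and $\lambda_n(c_n)=0$,

$$0\le\mu(c_n)\le n\,(\lambda+n^{-1}\mu-\lambda_n)(c_n)\le n^{-1}\|c_n\|.$$

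By $(*)$, every subsequence of $(c_n)$ therefore has a further subsequence converging weakly to some $c\in I(\lambda)$ with $\mu(c)=0$. The choice of $\mu$ forces $c=0$. Hence $c_n\to0$ weakly. Taking for $c_n$ a maximizer of $\nu$ on $I(\lambda_n)$ proves the claim.

Now fix a complete metric $\varrho$ that induces the topology of $G$, a point $\bar\lambda\in G$ and $\varepsilon>0$.

**Claim 2:** *There is a nonempty compact set $L\subset\{\lambda\in G:\varrho(\lambda,\bar\lambda)\le\varepsilon\}$ such that, for every $\nu\in C^*$, the function $h_\nu$ has a zero in $L$.*

For a finite sequence $s$ of positive integers, let $|s|$ be the sum of its entries. Define points $\lambda_s\in G$ by induction on the length of $s$, starting from $\lambda_\emptyset=\bar\lambda$. Given $\lambda_s$, apply Claim 1 and pass to a subsequence. This gives points $\lambda_{(s,n)}$, $n\ge1$, with

$$\varrho(\lambda_{(s,n)},\lambda_s)\le\varepsilon\,2^{-|s|-n},\qquad \lim_{n\to\infty}h_\nu(\lambda_{(s,n)})=0,\quad\forall\nu\in C^*. \tag{3.1}$$

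Let $L$ be the closure in $G$ of the set of all $\lambda_s$.

Fix an integer $m\ge0$. Given $s$, let $s'$ be its longest initial segment with $|s'|\le m$. The longer initial segments of $s$ have distinct sums, all greater than $m$. By (3.1),

$$\varrho(\lambda_s,\lambda_{s'})\le\varepsilon\sum_{k>m}2^{-k}=\varepsilon\,2^{-m}.$$

Only finitely many $s'$ satisfy $|s'|\le m$. Thus $L$ is totally bounded and complete, hence compact. The case $m=0$ shows that $L$ lies within distance $\varepsilon$ of $\bar\lambda$.

Let $\nu\in C^*$. For each $k\ge1$, the set $\{\lambda\in L:h_\nu(\lambda)<1/k\}$ is open in $L$. By (3.1), its closure contains every $\lambda_s$, so it is dense in $L$. By Baire's theorem these sets have a common point, which proves the claim.

Finally, $\Phi(L)$ is weakly compact, so (P) provides $\nu\in C^*$ that detects it. By Claim 2, $h_\nu(\lambda)=0$ for some $\lambda\in L$. Since $I(\lambda)\subset\{0\}\cup(\Phi(L)\cap C)$, we get $I(\lambda)=\{0\}$. As $\bar\lambda$ and $\varepsilon$ were arbitrary, the lemma follows. ■

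**Theorem 3.2.** *Let $C$ satisfy* (P) *and let $K$ be a nonempty weakly compact convex subset of $X$. Suppose that $F:K\times K\to2^Y$ has the following properties:*

(i) *$F(x,x)=\{0\}$ for all $x\in K$,*

(ii) *$F$ is $C$-monotone,*

(iii) *$F(x,\cdot)$ is $C$-convex and weakly $C$-lower semicontinuous for all $x\in K$,*

(iv) *$F$ is usco from $(K,\|\cdot\|)\times K_w$ to $Y_w$.*

*Then problem (2.1) has a solution.*

*Proof.* For $\lambda\in C^*$, define

$$f_\lambda(x,y)=\max\{\lambda(a):a\in F(x,y)\},\qquad S(\lambda)=\{x\in K:f_\lambda(y,x)\le0,\ \forall y\in K\}.$$

By (i) and (ii), $f_\lambda(x,x)=0$ and $f_\lambda(x,y)+f_\lambda(y,x)\le0$. By (iii), $f_\lambda(x,\cdot)$ is convex. It is also lower semicontinuous, as one sees by taking $V=\{\lambda>r\}$ in Definition 2.1(iii). Hence it is weakly lower semicontinuous. By (iv), $f_\lambda(\cdot,y)$ is upper semicontinuous. Lemma 2.3 shows that $S(\lambda)\neq\emptyset$ and that

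$$f_\lambda(x,y)\ge0,\quad\forall x\in S(\lambda),\ \forall y\in K. \tag{3.2}$$

For fixed $y$, the set $F(\{y\}\times K)$ is weakly compact, so it is bounded in norm by some $M_y$. Therefore

$$|f_\lambda(y,x)-f_{\lambda'}(y,x)|\le M_y\|\lambda-\lambda'\|,\quad\forall x\in K.$$

It follows that $(\lambda,x)\mapsto f_\lambda(y,x)$ is lower semicontinuous on $C^*\times K_w$. Thus $S$ has closed graph in this space.

Lemma 2.4 gives a dense $G_\delta$ set $G\subset C^*$ and a norm continuous selection $\sigma$ of $S$ on $G$. Put

$$\Phi(\lambda)=-F(\{\sigma(\lambda)\}\times K),\quad\lambda\in G.$$

The map $\lambda\mapsto\{\sigma(\lambda)\}\times K$ is usco into $(K,\|\cdot\|)\times K_w$. By (iv), $\Phi$ is usco into $Y_w$. By Lemma 3.1, some $\lambda\in G$ detects $\Phi(\lambda)$.

Let $x_0=\sigma(\lambda)$ and $y\in K$. By (3.2), there is $a\in F(x_0,y)$ with $\lambda(a)\ge0$. If $a$ belonged to $-C\setminus\{0\}$, then $-a$ would be a nonzero point of $\Phi(\lambda)\cap C$, and so $\lambda(a)<0$. Hence $a\notin-C\setminus\{0\}$, and $x_0$ solves (2.1). ■

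**Corollary 3.3.** *Let $C$ satisfy* (P) *and let $K$ be a nonempty weakly compact convex subset of $X$. If $T:K\to2^{L(X,Y)}$ is $C$-monotone and usco for the norm topologies, then there is $x_0\in K$ such that*

$$T(x_0)(y-x_0)\nsubseteq-C\setminus\{0\},\quad\forall y\in K. \tag{3.3}$$

*Proof.* Put $F(x,y)=\{A(y-x):A\in T(x)\}$. Conditions (i) and (ii) of Theorem 3.2 are immediate. Condition (iii) holds because $F(x,\cdot)$ is a union of continuous affine maps. Since $K$ is bounded, $(A,x,y)\mapsto A(y-x)$ is continuous from $L(X,Y)\times K\times K_w$ to $Y_w$. Composing it with the usco map $(x,y)\mapsto T(x)\times\{(x,y)\}$ gives (iv). ■

As in [23], one can replace compactness by coercivity and work with a self-segment-dense set. Recall from [21] that $D\subset K$ is *self-segment-dense* in $K_w$ if it is weakly dense in $K$ and $D\cap[x,y]$ is dense in $[x,y]$ for all $x,y\in D$.

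**Theorem 3.4.** *Let $C$ satisfy* (P), *let $K$ be a nonempty closed convex subset of a reflexive space $X$, and let $D$ be self-segment-dense in $K_w$. Suppose that $T:K\to2^{L(X,Y)}$ has the following properties:*

(i) *$T$ is usco for the norm topologies,*

(ii) *the restriction of $T$ to $D$ is $C$-monotone,*

(iii) *there is a nonempty bounded $K_0\subset K$ such that each $x\in K\setminus K_0$ admits $y\in K_0$ with $T(x)(y-x)\subseteq-C\setminus\{0\}$.*

*Then (3.3) has a solution in $K_0$.*

*Proof.* The norm closure of $D$ contains all segments with endpoints in $D$, so it is convex. It is therefore weakly closed, and equals $K$. Let $T_0$ be the map whose graph is the closure of the graph of $T|_D$. By (i), $\emptyset\ne T_0(x)\subset T(x)$ for all $x\in K$, and $T_0$ is usco. By (ii) and the closedness of $C$, it is $C$-monotone.

Choose $r>\sup_{x\in K_0}\|x\|$. Corollary 3.3 gives a solution $x_0$ for $T_0$ on $K_r=K\cap rB_X$. It is also a solution for $T$ on $K_r$, so $x_0\in K_0$ by (iii). For $y\in K$, the point $x_0+t(y-x_0)$ lies in $K_r$ when $t>0$ is small. Now (3.3) follows by positive homogeneity. ■

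We turn to hemicontinuous maps. Under a separability assumption, no condition on the cone is required. The proof uses a separable reduction, in the tradition of [1].

**Theorem 3.5.** *Let $C$ be any closed convex pointed cone in $Y$ and let $K$ be a nonempty weakly compact convex subset of $X$. Suppose that $T:K\to L(X,Y)$ has the following properties:*

(i) *$T$ is $C$-monotone and hemicontinuous,*

(ii) *$T(x)(K)$ is separable for each $x\in K$.*

*Then problem (1.1) has a solution.*

*Proof.* There is a nonempty countable set $D\subset K$ such that:

(a) $D$ is closed under rational convex combinations;

(b) for each finite $D'\subset D$, each $y\in K$ and each $\varepsilon>0$, some $d\in D$ satisfies $\|T(d')(d-y)\|<\varepsilon$ for all $d'\in D'$;

(c) for $d\in D$ and integers $m,n\ge1$, the set $\{u\in K:\|u-d\|<1/n,\ \|T(u)\|\le m\}$ meets $D$ if it is nonempty.

Indeed, the requirements arising from a given countable set can be met by adding countably many points. For (b), this is because $\{(T(d')y)_{d'\in D'}:y\in K\}$ is separable by (ii). We repeat this enlargement countably many times and take the union.

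The norm closure $K_0$ of $D$ is convex and weakly compact. The subspace $E=\operatorname{span}\bigcup_{d\in D}T(d)(K)$ is separable, so a countable set $N\subset C_1^*$ norms it. By Lemma 2.3 applied on $K_0$, there is $x\in K_0$ with

$$\lambda_N\big(T(x)(p-x)\big)\ge0,\quad\forall p\in K_0. \tag{3.4}$$

We show that $x$ solves (1.1) on the whole of $K$. Suppose instead that

$$b:=T(x)(y-x)\in-C\setminus\{0\}$$

for some $y\in K$. Apply (b) to increasing finite sets exhausting $D$, with $\varepsilon\to0$, and take a weak cluster point. This gives $p\in K_0$ such that

$$T(d)p=T(d)y,\quad\forall d\in D. \tag{3.5}$$

Put $a=T(x)(p-x)$.

**Claim:** *If $\mu\in C_1^*$ and $\theta>\mu(b)$, then there are $w_n\in E$ such that $q(a-w_n)\to0$ and $\mu(w_n)<\theta$ for all large $n$.*

By hemicontinuity, there is $t\in(0,1)$ such that $z=x+t(y-x)$ satisfies $\mu(T(z)(z-x))<t\theta$. Choose $s\in(0,t)$ so small that $u=x+s(p-x)$ satisfies

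$$\mu\big(T(z)(z-u)\big)<(t-s)\theta. \tag{3.6}$$

Since $u\in K_0$, property (c) with $m\ge\|T(u)\|$ gives $d_n\in D$ with $d_n\to u$ and $\|T(d_n)\|\le m$. Using (3.5), put

$$w_n=T(d_n)(p-x)=T(d_n)(y-x)\in E.$$

Below, $o(1)$ denotes vectors tending to $0$ in norm. Monotonicity gives

$$sa+o(1)=T(x)(d_n-x)\le T(d_n)(d_n-x)=sw_n+o(1),$$

$$(t-s)w_n+o(1)=T(d_n)(z-d_n)\le T(z)(z-d_n)=T(z)(z-u)+o(1).$$

The first line shows that $q(a-w_n)\to0$. The second line and (3.6) show that $\limsup_n\mu(w_n)<\theta$. This proves the claim.

Since $\mu(a)\le\mu(w_n)+q(a-w_n)$, the claim yields $\mu(a)\le\mu(b)\le0$ for every $\mu\in C_1^*$.

Next choose $\mu\in C_1^*$ with $\mu(b)<0$, and choose $\theta\in(\mu(b),0)$. Fix $n$ such that $\mu(w_n)<\theta$ and $q(a-w_n)<-\theta$. Then $q(-w_n)>-\theta$. Since $N$ norms $E$, some $\nu\in N$ satisfies $\nu(w_n)<\theta$. Consequently,

$$\nu(a)\le\nu(w_n)+q(a-w_n)<0.$$

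Thus all members of $N$ are nonpositive at $a$, and one is negative. So $\lambda_N(a)<0$, which contradicts (3.4). ■

## 4. Weakly Null Sets and the Characterization of Strong Solvability

We now show that (P) is necessary. The construction needs two facts about weak compactness.

**Lemma 4.1.** (Davis, Figiel, Johnson and Pełczyński [9]) *If $W$ is a weakly compact subset of a Banach space $E$, then there are a reflexive Banach space $R$ and an injective bounded linear operator $j:R\to E$ with $W\subset j(B_R)$.*

Let $\mathcal K(R)$ be the space of compact operators on $R$, and write $(u^*\otimes v)(u)=u^*(u)v$. The next lemma is a special case of results of Kalton [17].

**Lemma 4.2.** *If $R$ is reflexive, then $\{u^*\otimes v:u^*\in B_{R^*},\ v\in2B_R\}$ is weakly compact in $\mathcal K(R)$.*

*Proof.* Give $B_R\times B_{R^*}$ the product of the weak topologies, in which it is compact. Sending $Q$ to the function $(u,v^*)\mapsto v^*(Qu)$ embeds $\mathcal K(R)$ isometrically into $\mathcal C(B_R\times B_{R^*})$. Any sequence $u_n^*\otimes v_n$ in the given set has a subsequence along which $u_n^*\to u^*$ and $v_n\to v$ weakly. The corresponding functions are uniformly bounded and converge pointwise to the function of $u^*\otimes v$. By dominated convergence they converge weakly. The Eberlein–Šmulian theorem completes the proof. ■

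**Theorem 4.3.** *Let $C$ be a closed convex pointed cone in a Banach space $Y$. The following statements are equivalent:*

(I) *$C$ contains no uncountable weakly null set.*

(II) *$C$ satisfies* (P).

(III) *For every nonempty weakly compact convex subset $K$ of a Banach space and every $F$ satisfying* (i)–(iv) *of Theorem 3.2, problem (2.1) has a solution.*

(IV) *For every nonempty weakly compact convex subset $K$ of a Banach space $X$ and every norm continuous $C$-monotone $T:K\to L(X,Y)$, problem (1.1) has a solution.*

(V) *For every reflexive $X$ and every continuous affine $C$-monotone $T:X\to L(X,Y)$, problem (1.1) has a solution on $K=B_X$.*

*Proof.* The equivalence (I)⇔(II) is Lemma 2.7, and (II)⇒(III) is Theorem 3.2. The proof of Corollary 3.3 gives (III)⇒(IV), and (IV)⇒(V) is clear.

(V)⇒(I). Suppose that $\{c_\gamma:\gamma\in\Gamma\}\subset C\setminus\{0\}$ is an uncountable weakly null set, indexed without repetitions. By Lemma 4.1, there are a reflexive space $R$, an injective operator $j:R\to Y$ and points $r_\gamma\in B_R$ with $jr_\gamma=c_\gamma$. Any weak cluster point of a sequence of distinct $r_\gamma$ belongs to $\ker j=\{0\}$. As $B_R$ is weakly compact, $\{r_\gamma:\gamma\in\Gamma\}$ is weakly null in $R$.

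By Lemmas 4.1 and 4.2, there are a reflexive space $Z$ and a bounded linear map $z\mapsto Q_z$ from $Z$ to $\mathcal K(R)$ such that

$$\{u^*\otimes v:u^*\in B_{R^*},\ v\in2B_R\}\subset\{Q_z:z\in B_Z\}. \tag{4.1}$$

Let $X=R\times Z$ with the maximum norm. This space is reflexive, and $B_X=B_R\times B_Z$. Define a continuous affine map $T:X\to L(X,Y)$ by

$$T(u,z)(v,\zeta)=j\big(v-Q_zv+Q_\zeta u\big).$$

For $x=(u,z)$ and $y=(u',z')$, we have

$$T(x)(y-x)=j\big(u'-u-Q_zu'+Q_{z'}u\big). \tag{4.2}$$

The right side changes sign when $x$ and $y$ are interchanged. Hence $(T(x)-T(y))(x-y)=0$, and $T$ is $C$-monotone. We show that no $x=(u,z)\in B_X$ solves (1.1).

*Case 1: $u\ne0$.* Fix any $\gamma\in\Gamma$, and take $u^*\in B_{R^*}$ with $u^*(u)=\|u\|$. By (4.1), there is $z'\in B_Z$ with

$$Q_{z'}=u^*\otimes\Big(\frac{u}{\|u\|}-r_\gamma\Big).$$

Then $Q_{z'}u=u-\|u\|r_\gamma$. For $y=(0,z')$, formula (4.2) gives

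$$T(x)(y-x)=-\|u\|c_\gamma\in-C\setminus\{0\}.$$

*Case 2: $u=0$.* The operator $Q_z$ is compact, so it vanishes at all but countably many $r_\gamma$. Choose $\gamma$ with $Q_zr_\gamma=0$. For $y=(-r_\gamma,0)$, formula (4.2) gives

$$T(x)(y-x)=-c_\gamma\in-C\setminus\{0\}.$$

Thus (V) fails. ■

Say that $(Y,C)$ has the *strong Browder–Minty property* if statement (IV) holds with "hemicontinuous" in place of "norm continuous". Recall that a topological space satisfies the *countable chain condition* if every family of pairwise disjoint nonempty open sets is countable.

**Theorem 4.4.**

(i) *If $Y$ is reflexive, then $(Y,C)$ has the strong Browder–Minty property if and only if $C^\#\ne\emptyset$.*

(ii) *If $\Omega$ is a compact Hausdorff space, then $\mathcal C(\Omega)$ with the cone of nonnegative functions has the strong Browder–Minty property if and only if $\Omega$ satisfies the countable chain condition.*

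(iii) *A reflexive space $X$ is separable if and only if (1.1) has a solution for every pair $(Y,C)$, every nonempty bounded closed convex $K\subset X$ and every hemicontinuous $C$-monotone $T:K\to L(X,Y)$.*

*In cases* (i) *and* (ii), *the stated conditions are also equivalent to* (P).

*Proof.* By Theorem 4.3, the strong Browder–Minty property always implies (P).

(i) If (P) holds, a functional that detects the weakly compact set $B_Y$ belongs to $C^\#$. If $\lambda\in C^\#$, then Lemma 2.3, applied to $f(x,y)=\lambda(T(x)(y-x))$, gives a solution of (1.1). This last implication is the usual scalarization argument.

(ii) Suppose that $\Omega$ has uncountably many pairwise disjoint nonempty open sets. For each of them, choose a nonzero continuous function with values in $[0,1]$ that vanishes outside it. By dominated convergence these functions form a weakly null set, so (P) fails.

If $\Omega$ satisfies the countable chain condition, then every weakly compact subset of $\mathcal C(\Omega)$ is separable, by a theorem of Rosenthal [24]. Each set $T(x)(K)$ is weakly compact, so Theorem 3.5 applies.

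(iii) If $X$ is separable, Theorem 3.5 applies. For a nonseparable reflexive $X$, we adapt Example 2.9. Every reflexive space has an equivalent Fréchet differentiable norm and a Markushevich basis $(v_\gamma,v_\gamma^*)_{\gamma\in\Gamma}$; see [10, Chapter 13]. We use this norm and normalize so that $\|v_\gamma^*\|=1$. The duality map $J:X\to X^*$ is then single-valued, monotone and continuous, with $\langle Jx,x\rangle=\|x\|^2$.

The set $\Gamma$ is uncountable. By reflexivity, the span of the $v_\gamma^*$ is norm dense in $X^*$. Hence each functional vanishes at all but countably many $v_\gamma$. Take $K=2B_X$, $Y=\ell^\infty(\Gamma)$, $C=\ell^\infty_+(\Gamma)$ and the continuous $C$-monotone map

$$T(x)v=\big(\langle Jx-v_\gamma^*,v\rangle\big)_{\gamma\in\Gamma}.$$

If $\|x\|=2$, then $T(x)(0-x)\le-2\cdot\mathbf 1$. If $\|x\|<2$, choose $\beta$ with $\langle Jx,v_\beta\rangle=0$ and $\varepsilon>0$ with $y=x+\varepsilon v_\beta\in K$. Then $T(x)(y-x)=-\varepsilon e_\beta$. So (1.1) has no solution. ■

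**Remark 4.5.** Condition (P) is strictly weaker than $C^\#\neq\emptyset$. Gaifman's example [13] gives a compact space $\Omega$ that satisfies the countable chain condition but carries no strictly positive measure. For the positive cone of $\mathcal C(\Omega)$ we then have $C^\#=\emptyset$, although the strong Browder–Minty property holds.

The product of this cone with the positive cone of a nonseparable space $L^2(m)$, where $m$ is a probability measure, also satisfies (P). It has no strictly positive functional, and the ambient space has nonseparable weakly compact sets. Corollary 3.3 therefore covers cases to which neither scalarization by an element of $C^\#$ nor Theorem 3.5 applies.

We do not know whether (P) implies the strong Browder–Minty property for every pair $(Y,C)$.
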